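# A Short Proof of the Characterization of Kemeny Medians

Claude

*Autonomous unpublished manuscript*

**Abstract**

The learning theory of ranking aggregation of Korba, Clémençon and Sibony (2017) rests on one theorem. For a stochastically transitive distribution, it identifies the Kemeny medians, gives the excess risk of every ranking, and determines when the Copeland ranks form the unique median. This paper proves the whole theorem by starting from an arbitrary median and exchanging two neighbouring items. The proof needs no graph, no sorting procedure and no lemma on Copeland scores. Formula (2), which drives the exchange, also yields short proofs of the four accompanying rate bounds, with equal or better constants.

## 1 INTRODUCTION

A *Kemeny median* is a ranking whose expected number of pairwise disagreements with a random ranking is minimal (Kemeny, 1959). Korba et al. (2017), hereafter KCS, studied how well such medians can be learnt from independent observations. Their Theorem 5 describes the medians when the pairwise majority relation is transitive. It underlies their exponential rates, and is quoted from there in work on ranking median regression (Clémençon et al., 2018), bucket orders (Achab et al., 2019) and consensus distributions (Clémençon and Irurozki, 2026).

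We know of two routes to this theorem. Both build a ranking that agrees with every majority and then verify that it is optimal. KCS obtain the ranking from a topological ordering of the majority graph. Alternatively, one can sort the Copeland scores, after proving that they represent the majority relation. The latter fact is the textbook counting construction of a utility function for a finite weak order.

Here the construction is dropped. A median exists because there are finitely many rankings, and all the assertions can be read off from it. The starting observation is classical: in a median, no item loses to its immediate successor (see Remage and Thompson, 1966; Young and Levenglick, 1978). The closest earlier argument is that of Dwork et al. (2001), who derive the extended Condorcet criterion from stability under adjacent exchanges. We claim no novelty for this device, nor for the pairwise decomposition of the risk, which KCS also use. The contribution is to organize the proof around them, so that neither the construction nor the representation lemma is needed.

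Section 2 fixes the setting. Section 3 states the theorem and compares its proofs. Section 4, on which the theorem does not depend, revisits the rate bounds. Complete proofs are in the Appendix. References to the arguments of KCS concern the proceedings version and its appendix.

## 2 BACKGROUND

Let $n\ge 2$ and $m=n(n-1)/2$. We write $\mathfrak S_n$ for the permutations of $\{1,\dots,n\}$, $\mathbb I$ for indicators, $\delta_\sigma$ for the point mass at $\sigma$, and $x_+=\max(x,0)$.

### 2.1 Consensus Ranking

A ranking $\sigma\in\mathfrak S_n$ gives rank $\sigma(i)$ to item $i$. The Kendall distance $d_\tau(\sigma,\sigma')$ counts the pairs of items that $\sigma$ and $\sigma'$ order differently. For a random ranking $\Sigma$ with law $P$, the *risk* of $\sigma$ is $L(\sigma)=\mathbb E[d_\tau(\Sigma,\sigma)]$. Its minimum is denoted by $L^*$, and its minimizers are the *medians* of $P$.

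For $i\ne j$, let $p_{i,j}=\mathbb P\{\Sigma(i)<\Sigma(j)\}=1-p_{j,i}$. We say that $i$ *beats* $j$ if $p_{i,j}>1/2$, and that the pair is *tied* if $p_{i,j}=1/2$. Linearity of expectation gives

$$L(\sigma)=\sum_{(i,j):\ \sigma(i)<\sigma(j)}p_{j,i}. \tag{1}$$

Hence, for any two rankings,

$$L(\sigma)-L(\sigma')=\sum_{\substack{(i,j):\ \sigma'(i)<\sigma'(j),\\ \sigma(i)>\sigma(j)}}(2p_{i,j}-1). \tag{2}$$

### 2.2 Statistical Framework

Given independent copies $\Sigma_1,\dots,\Sigma_N$ of $\Sigma$, let $\widehat P_N=N^{-1}\sum_t\delta_{\Sigma_t}$, with pairwise probabilities $\widehat p_{i,j}$. An *empirical median* $\widehat\sigma_N$ is any median of $\widehat P_N$. Its *excess risk* is $L(\widehat\sigma_N)-L^*$.

### 2.3 Connection to Voting Rules

The rule of Copeland (1951) assesses items through their majority contests. Following KCS, we use it in the form

$$s^*(i)=1+\#\{k:\ k\text{ beats }i\}.$$

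The same map computed from $\widehat P_N$ is denoted by $\widehat s_N$.

## 3 OPTIMALITY

The medians can be described explicitly under the following hypothesis.

**Definition 1** *The distribution $P$ is stochastically transitive if, for all distinct $i,j,k$, the inequalities $p_{i,j}\ge1/2$ and $p_{j,k}\ge1/2$ imply $p_{i,k}\ge1/2$. It is strictly stochastically transitive if, moreover, no pair is tied.*

**Theorem 2** (KCS, Theorem 5) *Let $P$ be stochastically transitive.*

*(i) There is $\sigma^*\in\mathfrak S_n$ such that, for every untied pair $i<j$,*

$$(\sigma^*(j)-\sigma^*(i))(p_{i,j}-1/2)>0.$$

*(ii) The minimal risk is*

$$L^*=\sum_{i<j}\min\{p_{i,j},1-p_{i,j}\}=\sum_{i<j}\left(\tfrac12-\left|p_{i,j}-\tfrac12\right|\right),$$

*and every $\sigma\in\mathfrak S_n$ satisfies*

$$L(\sigma)-L^*=2\sum_{i<j}\left|p_{i,j}-\tfrac12\right|\,\mathbb I\left\{(\sigma(j)-\sigma(i))(p_{i,j}-\tfrac12)<0\right\}.$$

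*(iii) The medians are exactly the rankings that order every untied pair as $\sigma^*$ does.*

*(iv) The map $s^*$ is a permutation if and only if $P$ is strictly stochastically transitive. It is then the only median.*

The proof, given in the Appendix, has three steps. In any median, each item beats or ties with the next one, and hence with all later ones. Every term of (1) is therefore as small as possible. Finally, the rank of an item exceeds its value under $s^*$ by the number of earlier items tied with it.

**Remark 3** (Comparison of the proofs) Besides the pairwise decomposition (1), the proof of KCS relies on three facts:

- (a) the strict majority graph has no cycle;
- (b) a finite acyclic directed graph has a topological ordering;
- (c) $p_{i,j}>1/2$ if and only if $s^*(i)<s^*(j)$.

Fact (c) is asserted there without proof, and with one inequality misprinted. The textbook route proves (c) by showing that the sets $\{k: k\text{ beats }i\}$ are nested, with strict inclusion along strict majorities and equality along ties. It then replaces (a) and (b) by sorting the scores and breaking ties. The present proof uses none of (a), (b), (c) and breaks no ties. Transitivity is applied in one place, along a chain of consecutive items.

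**Remark 4** (The converse needs no hypothesis) For an arbitrary $P$, if $s^*\in\mathfrak S_n$, then $P$ is strictly stochastically transitive. Indeed, relabel the items so that $s^*(i)=i$. We check by downward induction that $i$ is beaten by all of $1,\dots,i-1$. If this holds for every $j>i$, then $i$ beats every such $j$. The $i-1$ items that beat $i$ must therefore be $1,\dots,i-1$.

## 4 EMPIRICAL CONSENSUS

We now recover Propositions 9, 11, 14 and 15 of KCS. Fix a median $\sigma^*$ of $P$, and let $E$ be the set of the $m$ ordered pairs $(i,j)$ with $\sigma^*(i)<\sigma^*(j)$. For $e\in E$, put

$$\mu_e=2p_e-1,\qquad S_e=N(2\widehat p_e-1).$$

Thus $S_e$ is a sum of $N$ independent $\pm1$ variables with mean $\mu_e$. Let $D\subset E$ be the set of pairs reversed by $\widehat\sigma_N$. Applying (2) to $P$ and to $\widehat P_N$ gives

$$L(\widehat\sigma_N)-L^*=\sum_{e\in D}\mu_e,\qquad\quad \sum_{e\in D}S_e\le0. \tag{3}$$

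Both the universal and the fast rates come from subtracting a multiple of the second sum.

### 4.1 Universal Rates

**Proposition 5** *For every $P$, every empirical median satisfies*

$$\mathbb E[L(\widehat\sigma_N)-L^*]\le \frac{m}{2\sqrt N}.$$

*For $\delta\in(0,1)$, its excess risk is at most $m\sqrt{2\log(m/\delta)/N}$ with probability at least $1-\delta$.*

The bounds of KCS are $m/\sqrt N$ and $m\sqrt{2\log(2m/\delta)/N}$. For a converse, consider the minimax risk

$$\mathcal R_N=\inf_{\sigma_N}\sup_P\mathbb E_P[L_P(\sigma_N)-L_P^*],$$

where $\sigma_N$ ranges over all maps from samples to rankings.

**Proposition 6** *For all $N\ge1$, we have $\mathcal R_N\ge 3/(32\sqrt N)$.*

This implies their lower bound $1/(16e\sqrt N)$.

### 4.2 Fast Rates in Low Noise

Condition $\mathbf{NA}(h)$ of KCS requires $|p_{i,j}-1/2|\ge h$ for all $i<j$. We take $0<h<1/2$, since $h=1/2$ forces $P$ to be a point mass, and set $\rho=\sqrt{1-4h^2}$.

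**Proposition 7** *Let $P$ be stochastically transitive and satisfy $\mathbf{NA}(h)$. For all $N\ge1$:*

*(i) Every empirical median satisfies*

$$\mathbb E[L(\widehat\sigma_N)-L^*]\le\mathbb E[d_\tau(\widehat\sigma_N,\sigma^*)]\le m\rho^N.$$

*(ii) With probability at least $1-m\rho^N$, the empirical median is unique and equals both $\widehat s_N$ and $\sigma^*$.*

*(iii) With probability at least $1-m\rho^N/2$, the map $\widehat s_N$ is a permutation and is the unique empirical median. If $n=2$, the expected excess risk is at most $\rho^N/2$.*

**Remark 8** (Constants) KCS bound the expected excess risk by $m^2\rho^N/2$, so (i) gains a factor $m/2$ for $n\ge3$. Assertion (iii) serves only to match their remaining constants. It takes some care, because the inequality $\sum_{k\le N/2}\binom Nk\le2^{N-1}$ used in their appendix fails for even $N$.

Define $\widetilde{\mathcal R}_N(h)$ like $\mathcal R_N$, with the supremum restricted to the distributions of Proposition 7.

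**Proposition 9** *For all $N\ge1$,*

$$\widetilde{\mathcal R}_N(h)\ \ge\ h\max\left\{\frac{\rho^{2N}}2,\ \frac{\rho^{N+1}}{\sqrt{2N+2}}\right\}\ \ge\ \frac h2\exp\left(-2hN\log\frac{1+2h}{1-2h}\right).$$

The last expression is twice the lower bound of KCS. Their upper and lower exponents differ, whereas Propositions 7 and 9 show that $-N^{-1}\log\widetilde{\mathcal R}_N(h)\to\log(1/\rho)$ for every fixed $n$ and $h$. This is the exponent of Chernoff (1952) for distinguishing two coins with parameters $1/2\pm h$.

### 4.3 Computational Issues

The first two steps of the proof of Theorem 2 apply to any ranking that no adjacent exchange improves, and show that it is a median. Under stochastic transitivity, the local Kemenization of Dwork et al. (2001) is therefore exact. At most $m$ improving exchanges are needed, since each one reduces by one the number of pairs ordered against a strict majority.

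## 5 CONCLUSION

Under stochastic transitivity, the description of Kemeny medians follows from examining one minimizer of the risk, without constructing it. The formula for differences of risks also gives the learning rates, and distributions supported on two rankings show that their dependence on $N$ has the right order or exponent. We have not addressed the optimal dependence on $n$.

## APPENDIX - PROOFS

### Proof of Theorem 2

Let $\sigma^*$ be any median. One exists because $\mathfrak S_n$ is finite.

*Step 1.* If $j$ immediately follows $i$ in $\sigma^*$, exchanging them reverses this pair only. By (2), the risk changes by $2p_{i,j}-1$, so minimality gives $p_{i,j}\ge1/2$. Transitivity extends this from consecutive items to all pairs:

$$\sigma^*(i)<\sigma^*(j)\ \Longrightarrow\ p_{i,j}\ge1/2. \tag{4}$$

This proves (i).

*Step 2.* By (1) and (4), each pair contributes $\min\{p_{i,j},p_{j,i}\}$ to $L(\sigma^*)=L^*$. It contributes the same amount to $L(\sigma)$, unless $\sigma$ orders it against a strict majority, in which case it contributes $|2p_{i,j}-1|>0$ more. This proves (ii) and (iii).

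*Step 3.* By (4), each of the $\sigma^*(i)-1$ items before $i$ beats $i$ or is tied with it, and no later item beats $i$. Hence

$$\sigma^*(i)-s^*(i)=\#\{k:\ \sigma^*(k)<\sigma^*(i),\ p_{k,i}=1/2\}.$$

If there is no tie, then $s^*=\sigma^*$. Since $\sigma^*$ was an arbitrary median, $s^*$ is the only one. If there is a tie, then $\sum_i s^*(i)<\sum_i\sigma^*(i)=1+\dots+n$, so $s^*$ is not a permutation. This proves (iv). ∎

### Proof of Proposition 5

By (3),

$$L(\widehat\sigma_N)-L^*\le\sum_{e\in D}(\mu_e-S_e/N)\le\sum_{e\in E}(\mu_e-S_e/N)_+ .$$

Each variable $X=\mu_e-S_e/N$ is centred, with variance at most $1/N$. Thus $\mathbb E X_+=\mathbb E|X|/2\le1/(2\sqrt N)$, which gives the first bound.

The inequality of Hoeffding (1963) for an average of $N$ independent variables in $[-1,1]$ states that $\mathbb P\{X>t\}\le \exp(-Nt^2/2)$ for $t>0$. A union bound over $E$, with $t=\sqrt{2\log(m/\delta)/N}$, gives the second bound. ∎

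### Proof of Proposition 6

Like KCS, we use Le Cam's two-point method (see Tsybakov, 2009), but with simpler distributions than their Mallows models. Let $\mathrm{id}$ be the identity and $\pi$ the transposition of $1$ and $2$. For $0<h<1/2$, set

$$P_\pm=(\tfrac12\pm h)\,\delta_{\mathrm{id}}+(\tfrac12\mp h)\,\delta_{\pi}.$$

Then $p_{1,2}=1/2\pm h$, and $p_{i,j}=1$ for all other $i<j$. Both laws are stochastically transitive and satisfy $\mathbf{NA}(h)$.

Any ranking orders $\{1,2\}$ against the majority of one of the two laws. By Theorem 2, its excess risk under that law is at least $2h$. Averaging over the two laws gives

$$\mathcal R_N\ge\widetilde{\mathcal R}_N(h)\ge h\,\Omega_N,\qquad \Omega_N=\sum_{x\in\mathfrak S_n^N}\min\{P_+^{\otimes N}(x),P_-^{\otimes N}(x)\}. \tag{5}$$

The corresponding sum of maxima is at most $2$, so the Cauchy–Schwarz inequality yields

$$\rho^{2N}=\Big(\sum_x\sqrt{P_+^{\otimes N}(x)P_-^{\otimes N}(x)}\Big)^2\le2\,\Omega_N. \tag{6}$$

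For $h=1/(4\sqrt N)$, we have $\rho^{2N}=(1-1/(4N))^N\ge3/4$, and the result follows. ∎

### Proof of Proposition 7

*(i)* By (4) and $\mathbf{NA}(h)$, we have $\mu_e\ge2h$ for all $e\in E$. Choose $\theta>0$ with $\tanh\theta=2h$, so that $\cosh\theta=1/\rho$. Then

$$\mathbb E\exp(-\theta S_e)=(\cosh\theta-\mu_e\sinh\theta)^N\le\rho^N. \tag{7}$$

By (3) and the inequality $1-x\le\exp(-x)$,

$$L(\widehat\sigma_N)-L^*\le\#D\le\sum_{e\in D}(1-\theta S_e)\le\sum_{e\in E}\exp(-\theta S_e).$$

Since $\#D=d_\tau(\widehat\sigma_N,\sigma^*)$, taking expectations proves (i).

*(ii)* By (7) and Markov's inequality, all the $S_e$ are positive with probability at least $1-m\rho^N$. On this event, $\widehat P_N$ has the same majorities as $P$, and Theorem 2 (iv) applies to both laws.

*(iii)* We use the standard bounds

$$\frac1{2\sqrt M}\le4^{-M}\binom{2M}M\le\frac1{\sqrt{3M+1}}\qquad(M\ge1). \tag{8}$$

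They are equalities for $M=1$, and follow by induction from

$$\frac M{M+1}\le\Big(\frac{2M+1}{2M+2}\Big)^2\le\frac{3M+1}{3M+4}.$$

Fix $e\in E$ and drop the subscript. We may assume $\mu<1$, since otherwise $S=N$ almost surely. Put $r=(1-\mu)/(1+\mu)$. Let $b_s$ be the probability that $N$ independent fair signs sum to $s$. Then $b_s\le1/2$, and $b_s=0$ unless $s\equiv N \pmod 2$. For $s\ge0$, the binomial formula reads

$$\mathbb P\{S=-s\}=(1-\mu^2)^{N/2}\,b_s\,r^{s/2}\le\rho^N b_s\,r^{s/2}.$$

Consequently,

$$\mathbb P\{S=0\}\le\rho^N/2,\qquad \mathbb P\{S\le0\}\le\rho^NT,\quad\text{where } T=\sum_{s\ge0}b_sr^{s/2}.$$

If $n=2$, then by (3) the expected excess risk is at most

$$\mu\rho^NT\le\frac{\mu\rho^N}{2(1-r)}=\frac{(1+\mu)\rho^N}4\le\frac{\rho^N}2.$$

By Theorem 2 (iv), it remains to show that $\widehat P_N$ is strictly stochastically transitive with probability at least $1-m\rho^N/2$.

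If $n=2$ or $N=2$, this property holds as soon as no $S_e$ vanishes. For $N=2$, the reason is that then $\Sigma_1=\Sigma_2$. A union bound settles these cases.

Otherwise $m\ge3$, and the claim is trivial unless $\rho^N\le2/3$. Under this assumption we show that $T\le1/2$. A union bound over the events $\{S_e\le0\}$ then finishes the proof.

For odd $N$, symmetry gives $T\le\sum_{s>0}b_s=1/2$. For $N=2M$, we have $1-M\mu^2\le(1-\mu^2)^M\le2/3$, so $1/\mu\le\sqrt{3M}$.

- If $M=2$, then $\mu>2/5$ and $r<3/7$. Hence $T=(6+4r+r^2)/16<1/2$.
- If $M\ge3$, then $3+1/\mu\le2\sqrt{3M}\le2/b_0$ by (8). Hence

$$T\le b_0+\frac{r(1-b_0)}2=\frac12+\frac{b_0(1+3\mu)-2\mu}{2(1+\mu)}\le\frac12.\qquad ∎$$

### Proof of Proposition 9

The bound $h\rho^{2N}/2$ follows from (5) and (6).

For even $N$, a sample containing $\mathrm{id}$ and $\pi$ exactly $N/2$ times each has probability $(\rho/2)^N$ under both laws. By (8), this gives $\Omega_N\ge\rho^N/\sqrt{2N}$. Summing over the last observation shows that $\Omega_N\ge\Omega_{N+1}$ for every $N$. Therefore $\Omega_N\ge\rho^{N+1}/\sqrt{2N+2}$ for both parities, and (5) gives the second bound.

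The last inequality of the proposition holds because, with $x=2h$,

$$\log\frac1{\rho^2}=\sum_{k\ge1}\frac{x^{2k}}k\le\sum_{k\ge1}\frac{2x^{2k}}{2k-1}=x\log\frac{1+x}{1-x}.\qquad ∎$$
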